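# Fitting Sparse ReLUs via Quantized SGD: The Exact Cost of Each Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalan, Soltanolkotabi and Avestimehr proved that when SGD fits a planted Rectified Linear Unit (ReLU) in $\mathbb R^d$, quantizing the gradients to about $\sqrt d$ levels costs only a constant factor in speed. We show that this conclusion fails for $k$-sparse weights fitted with $\ell_1$ projection. For mini-batches of size $4\theta k\log(d/k)$, we prove matching upper and lower bounds on the exponent of the iteration count of projected Quantized SGD (QSGD). With many workers and $\theta=1$, using $\sqrt d$ levels is slower than exact gradients by a factor of about $(d/k)^{1/7}$, whatever the learning rates. With one worker, increasing the number of levels can make the method polynomially slower. We then optimize over all unbiased, bounded-variance compressors with $b$ bits per coordinate. With many workers and fresh samples, the best one needs $(d/k)^{(1-\theta(1-4^{-b}))_++o(1)}$ iterations per halving of the error.

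## 1 Introduction

Distributed training often compresses gradients before transmitting them. The usual justification is that an unbiased compressor only adds variance, so a constant factor in variance should cost a constant factor in time. Kalan, Soltanolkotabi and Avestimehr [1] proved this for a nonconvex problem. Given features $x_i\sim\mathcal N(0,I_d)$ and labels $y_i=\max(0,\langle w^*,x_i\rangle)$, they showed that SGD and QSGD [2] converge geometrically to $w^*$. The two rates are comparable once the quantizer has about $\sqrt d$ levels.

Their theorems require $n\gtrsim d$ samples. They build on a result of Soltanolkotabi [3], who needs only $O(k\log(d/k))$ samples when $w^*$ is $k$-sparse. His method is projected gradient descent on

$$
\min_{w\in\mathcal K}\ \frac1{2n}\sum_{i=1}^n\big(\max(0,\langle w,x_i\rangle)-y_i\big)^2,\qquad \mathcal K=\{w:\|w\|_1\le\|w^*\|_1\}.\tag{1.1}
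$$

Is quantization still nearly free in this regime? Does the variance of the quantizer still determine its cost? Could a better compressor remove that cost? We answer all three questions in the negative.

- We determine the iteration count of projected QSGD up to a factor $d^{o(1)}$. It is governed by a tail probability of the quantized gradient. The lower bound holds with high probability, even for learning rates chosen with knowledge of $w^*$.
- We compute the resulting exponents. A single bit changes the iteration count polynomially. So does the number of workers at a fixed gradient variance. The count is not monotone in the number of levels.
- For many workers and fresh samples, we find the best exponent attainable by any unbiased, bounded-variance compressor with a given bit budget.

## 2 Algorithms: projected SGD and projected QSGD

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal P_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$. The vector $w^*$ has support $S$ of size $k$. We write $w_{\min}=\min_{j\in S}|w_j^*|$ and $D=d/k$.

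### 2.1 Projected SGD for fitting sparse ReLUs

A sample $x$ has generalized gradient $r(x)x$ at $w$, where

$$
r(x)=\big(\max(0,\langle w,x\rangle)-\max(0,\langle w^*,x\rangle)\big)\,\mathbf 1\{\langle w,x\rangle>0\}.
$$

The $n$ samples are split in advance into equal shares among $K$ workers. In each iteration, every worker draws $q=m/K$ distinct samples uniformly from its share. (In [1] the draws are with replacement.) We write $n=\infty$ when every iteration uses fresh Gaussian samples.

Let $X_l\in\mathbb R^{q\times d}$ and $r_l\in\mathbb R^q$ hold the features and residuals drawn by worker $l$. The master updates

$$
w_{t+1}=\mathcal P_{\mathcal K}(w_t-\eta_tG_t),\qquad G_t=\frac1m\sum_{l=1}^KQ(X_l^Tr_l).\tag{2.1}
$$

When $Q$ is the identity, this is projected SGD with mini-batch size $m$.

### 2.2 Quantizing the gradients

A worker sends the norm of its gradient and a compressed direction. Thus $Q(0)=0$ and

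$$
Q(u)=\frac{\|u\|}{\sqrt d}\,R\Big(\frac{\sqrt d\,u}{\|u\|}\Big)\tag{2.2}
$$

for a random map $R$, drawn independently for each worker and iteration. QSGD with $s$ levels is the case where $R$ acts independently on the entries by

$$
R(t)=\Delta\lfloor t/\Delta+U\rfloor,\qquad \Delta=\sqrt d/s,\qquad U\sim\mathrm{Unif}[0,1].
$$

We include exact gradients as the case $\Delta=0$, $R(t)=t$.

More generally, fix constants $b,\omega>0$. We call $R$ a *$b$-bit compressor* if, for every input $\gamma$ of norm $\sqrt d$:

- $\mathbb ER(\gamma)=\gamma$ and $\mathbb E\|R(\gamma)\|^2\le(1+\omega)d$;
- $R(\gamma)$ is determined by input-independent randomness shared with the master, together with a prefix-free message of expected length at most $bd$ bits.

Such a compressor need not act entrywise.

## 3 Main results

We let $d\to\infty$ and assume the following, for fixed $c_0,\theta>0$.

- **(I)** $d^{c_0}\le k\le d^{1-c_0}$ and $K=d^{o(1)}$.
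- **(II)** $m=(4\theta+o(1))\,k\log D$.
- **(III)** Either $n=\infty$, or $n/m\to\infty$ and $n\le d^{O(1)}$.

About half the labels are positive. Hence $\theta=1$ is the point at which the positive samples in a batch reach the $\ell_1$ recovery threshold $2k\log D$ [4, 5].

Fix any positive sequence $\varepsilon\to0$. Let $\mathcal E=\{w\in\mathcal K:\|w-w^*\|\le\varepsilon\|w^*\|\}$, and let $\tau$ be the first time that $w_t\notin\mathcal E$.

### 3.1 The convergence rate of projected QSGD

For QSGD we also assume

- **(IV)** $\Delta^2\min(K,\log d)=O(\log d)$.

This covers every $s\gtrsim\sqrt d$. Let $Y_1,\dots,Y_K$ be independent copies of $Y=R(g)$, where $g\sim\mathcal N(0,1)$. For fixed $\delta\in(0,1)$, define

$$
y_\pm=\sqrt{\frac{(1\pm\delta)m}{2k}},\qquad p_\pm=\mathbb P\Big(\frac{|Y_1+\dots+Y_K|}{\sqrt K}>y_\pm\Big),\qquad T_\pm=\max(1,Dp_\pm).
$$

Informally, $Dp_\pm$ is the number of off-support coordinates, per support coordinate, in which the noise exceeds the signal.

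**Theorem 3.1.** *Assume (I)–(IV) and run projected QSGD with $\eta_t=d^{-\delta/2}/T_-$. With probability $1-o(1)$ over the data, every $w_0\in\mathcal E$ and $t\ge0$ satisfy*

$$
\mathbb E\big[\|w_t-w^*\|^2\mathbf 1_{\tau>t}\big]\le\Big(1-\frac{d^{-\delta}}{T_-}\Big)^t\|w_0-w^*\|^2,\qquad \mathbb P(\tau<\infty)\le\frac{\|w_0-w^*\|^2}{\varepsilon^2\|w^*\|^2}.
$$

**Theorem 3.2.** *Assume (I)–(IV). Let $w_0\in\mathcal E$ and the learning rates $\eta_t\ge0$ depend on anything except the quantizer's future randomness. There is a constant $c>0$ such that, with probability $1-o(1)$,*

$$
\|w_t-w^*\|\ge c\Big(1-\frac{d^{\delta}}{T_+}\Big)_+^t\min\big(\|w_0-w^*\|,w_{\min}\big)\qquad\text{for all }t\le\min(\tau,d^{10}).
$$

We say that the method has *exponent* $\alpha$ if $\log T_\pm/\log D\to\alpha$ as $d\to\infty$ and then $\delta\to0$. By the two theorems, the best geometric rate in $\mathcal E$ is then $D^{\alpha+o(1)}$ iterations per halving of the error.

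**Corollary 3.3.** *Under (I)–(III), projected QSGD has the following exponents. In (b) and (c), $\Delta$ converges to a positive constant and $Y$ is defined with that limit.*

*(a) If $K\Delta^2=o(\log d)$, and in particular for exact gradients, then $\alpha=(1-\theta)_+$.*

*(b) If $K/\log d\to\infty$, then $\alpha=(1-\theta/V)_+$, where $V=\mathbb EY^2>1$.*

*(c) If $K/\log D\to\kappa\in(0,\infty)$, then $\alpha=\big(1-\kappa I(\sqrt{2\theta/\kappa})\big)_+$, where $I(x)=\sup_\lambda\{\lambda x-\log\mathbb Ee^{\lambda Y}\}$.*

*(d) If $K=1$ and $\Delta/\sqrt{2\log D}\to\sigma\in(0,\infty)$ with $\sqrt\theta/\sigma\notin\mathbb Z$, then $\alpha=\big(1-\sigma^2\lfloor\sqrt\theta/\sigma\rfloor^2\big)_+$.*

**Remark 1.** Take $s=\sqrt d$ and $\theta=1$. With $o(\log d)$ workers the exponent is $0$. With $K\gg\log d$ workers it is about $1/7$. The batch size and, asymptotically, the gradient variance are the same in both cases. An analysis based only on variance therefore cannot find the rate.

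**Remark 2.** The ratio $n/m$ may grow arbitrarily slowly, so the sample size can be nearly minimal. One exact projected gradient step from zero gives relative error $o(1)$ under (III); see the proof in [3]. This provides an initialization for Theorem 3.1.

### 3.2 Arbitrary unbiased compressors

The next theorem shows how much of the slowdown a better compressor can remove.

**Theorem 3.4.** *Assume (I) and (II), with $n=\infty$ and $K/\log d\to\infty$. Fix $b,\delta>0$ and put*

$$
\alpha=\big(1-\theta(1-4^{-b})\big)_+.
$$

*(a) For every fixed $\omega$ there is $c>0$ such that the following holds for large $d$. Suppose that, before each batch is drawn, we choose a learning rate in a fixed interval $[0,\bar\eta]$ and a $b$-bit compressor for the workers to use. These choices may depend on $w^*$ and on the past. Then, for every $t$,*

$$
\liminf_{\mathcal K\ni w_0\to w^*}\frac{\mathbb E\|w_t-w^*\|}{\|w_0-w^*\|}\ge c\,\big(1-D^{-\alpha+\delta}\big)_+^t.
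$$

*(b) For some fixed $\omega$, there are a $b$-bit compressor and a constant learning rate for which the conclusion of Theorem 3.1 holds with contraction factor $1-D^{-\alpha-\delta}$.*

**Remark 3.** At $\theta=1$, exact gradients have exponent $0$, while the best $b$-bit compressor has exponent $4^{-b}$. No constant number of bits per coordinate keeps the slowdown bounded.

**Remark 4.** The condition on $K$ cannot be dropped. QSGD with $s=\sqrt d$ uses $O(1)$ bits per coordinate [2], and by Corollary 3.3(a) it loses nothing in the exponent when $K=o(\log d)$.

**Remark 5.** Our lower bounds concern the update (2.1). They do not cover momentum, error feedback or delayed projection. The formulas also show that a sufficiently large constant increase in batch size restores exponent $0$. Theorem 3.4(a) is proved only for fresh samples, and it bounds the local rate in expectation.

## 4 Numerical values of the exponents

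The values below are evaluations of Corollary 3.3; no simulations are involved. The rounding variance at $t$ is $\Delta^2f(1-f)$, where $f$ is the fractional part of $t/\Delta$. Its Fourier series gives

$$
V=1+\Delta^2\Big(\frac16-\sum_{j\ge1}\frac{e^{-2\pi^2j^2/\Delta^2}}{\pi^2j^2}\Big).
$$

With many workers we obtain the following exponents.

| Levels $s$ | exact | $2\sqrt d$ | $\sqrt d$ | $\sqrt d/2$ | $\sqrt d/4$ |
|---|---|---|---|---|---|
| $V$ | 1 | 1.042 | 1.167 | 1.664 | 3.192 |
| $\alpha$ at $\theta=1$ | 0 | 0.040 | 0.143 | 0.399 | 0.687 |
| $\alpha$ at $\theta=1.5$ | 0 | 0 | 0 | 0.098 | 0.530 |

Halving $s$ saves only a constant factor in bits per iteration. It can therefore increase the total communication polynomially.

With one worker and $\theta=1.21$, the exponent is a sawtooth. The number of levels increases from left to right.

| $\sigma$ | 1.2 | 1.0 | 0.8 | 0.6 | 0.5 | 0.4 |
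|---|---|---|---|---|---|---|
| $\alpha$ | 1 | 0 | 0.36 | 0.64 | 0 | 0.36 |

## 5 Related work

Oymak, Recht and Soltanolkotabi [6] gave upper and lower rate bounds for projected gradient descent with exact, full gradients, and [3] treats ReLUs. For single-sample projected SGD on a least-squares loss, Oymak and Soltanolkotabi [7] proved the rate $1-\Omega(1/d)$. Tang et al. [8] analyze mini-batch SGD for constrained least squares. Jeong and Needell [9] study how often to threshold in sparse Kaczmarz methods. Duchi and Ruan [10] showed that gradient noise can prevent projected SGD from identifying the active constraints. Our lower bounds quantify a related effect, for noise that vanishes at the solution.

The QSGD guarantees of [1, 2] depend on the quantizer through its variance. In our regime, a bound of the form in [1] has exponent $1$. Philippenko and Dieuleveut [11] showed that the covariance of a compressor also matters in least squares. Here the rate depends on large deviations.

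The factor $1-4^{-b}$ comes from Gaussian rate–distortion theory. It also appears in the variance lower bound of Safaryan, Shulgin and Richtárik [12]. A variance bound does not imply Theorem 3.4, because variance may be carried by a few coordinates or by rare events. We obtain the required tail bound from a hidden-coordinate argument, in the spirit of [13, 14], and the truncated second-moment method of sparse detection [15]. The papers [13, 14, 16] study the communication needed for sparse or norm-constrained estimation. They do not determine the rate of (2.1).

Our upper bound uses dual vectors as in [4]. Its stopping-time step is due to Tan and Vershynin [17] and is also used in [1].

## 6 Proofs

### 6.1 Preliminaries

Constants $c,C$ may depend on the fixed parameters, and all $o(\cdot)$ terms are uniform over $w\in\mathcal E$. We write $h=w-w^*$, $\hat h=h/\|h\|$ and $\bar w=w^*/\|w^*\|$. The stacked batch is denoted by $X,r$. Since the ReLU is monotone and 1-Lipschitz,

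$$
r(x)^2\le r(x)\langle x,h\rangle\le\langle x,h\rangle^2.\tag{6.1}
$$

Put $v=-\operatorname{sgn}(w^*)/\sqrt k$ and define the convex cone

$$
\mathcal C=\{u:\|u_{S^c}\|_1\le\sqrt k\,\langle v,u\rangle\}.
$$

It contains $\mathcal K-w^*$, and the two sets agree on $\{\|u\|<w_{\min}\}$. Every $u\in\mathcal C$ has $\langle v,u\rangle\ge0$ and $\|u\|_1\le2\sqrt k\|u\|$.

We use a standard consequence of Chevet's inequality and Gaussian concentration. An $M\times d$ standard Gaussian matrix $A$ satisfies

$$
\sup\{\|Au\|:\|u\|\le1,\ \|u\|_1\le\rho\}\le\sqrt M+\rho\sqrt{2\log(2d)}+t\tag{6.2}
$$

with probability at least $1-e^{-t^2/2}$.

For a real number $J\ge1$, linear programming duality gives two expressions for the average of the $J$ largest off-support magnitudes:

$$
\operatorname{top}(z)=\max_{\substack{p_S=0,\ \|p\|_1\le1\\ \|p\|_\infty\le1/J}}\langle p,z\rangle=\min_{\lambda\ge0}\Big\{\lambda+\frac1J\sum_{j\notin S}(|z_j|-\lambda)_+\Big\}.
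$$

At most $J$ off-support entries exceed $\operatorname{top}(z)$ in magnitude. For $a\in\mathbb R^K$, put $Y_a=\sum_la_lY_l$ and define the population counterpart

$$
N(a)=\min_{\lambda\ge0}\Big\{\lambda+\frac{d-k}J\,\mathbb E(|Y_a|-\lambda)_+\Big\}.
$$

The expression in braces is jointly convex and homogeneous in $(a,\lambda)$. Hence $N$ is a permutation-invariant seminorm.

In Sections 6.1 and 6.2 we also allow the entrywise Gaussian channel $R(t)=t+\Delta g'$, with $g'\sim\mathcal N(0,1)$ and $\Delta$ constant. Both channels are monotone and unbiased, so

$$
\mathbb E|R(t)-R(t')|=|t-t'|\tag{6.3}
$$

when the same randomness is used for $t$ and $t'$. In both, $R(t)-t$ is sub-Gaussian with parameter $\Delta$.

For a batch, set

$$
a_l=\|X_l^Tr_l\|/\sqrt d,\qquad \zeta=mG-X^Tr.
$$

Given the batch and a vector $u$, the variable $\langle u,\zeta\rangle$ is sub-Gaussian with parameter $\Delta\|a\|\|u\|$.

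**Lemma 6.1.** *Under (IV), every $a\in\mathbb R^K$ satisfies:*

1. *$N(a)\le C\|a\|\sqrt{\log d}$;*
2. *$N(a)\ge\frac1K\big(\sum_la_l\big)N(\mathbf 1)$;*
3. *$N(a)\ge y$ whenever $\mathbb P(|Y_a|>y)\ge J/(d-k)$;*
4. *$N(a)\ge c\|a\|\sqrt{\log d}$ if $J\le d^{1-\delta/2}$.*

*Proof.* The variable $Y_a$ is a Gaussian of variance $\|a\|^2$ plus channel noise. That noise is sub-Gaussian with parameter $\Delta\|a\|$. For rounding it is also bounded by $\Delta\sqrt K\|a\|$. By (IV), the choice $\lambda=C\|a\|\sqrt{\log d}$ gives (1). Averaging over permutations of $a$ gives (2). For (3), use $\mathbb E(|Y_a|-\lambda)_+\ge(y-\lambda)_+\mathbb P(|Y_a|>y)$. By Jensen's inequality, removing the channel noise cannot increase $N$. Applying (3) to the remaining Gaussian gives (4). ∎

When samples are reused, the residuals depend on the features in a complicated way. The next lemma covers all residual vectors at once.

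**Lemma 6.2.** *Let $J\ge kd^{\delta/3}$. With probability $1-O(d^{-100})$, the matrix $X$ has the following property. For every $r\in\mathbb R^m$, we have $a_l=(1+O(d^{-c}))\|r_l\|$ for all $l$, and*

$$
|\operatorname{top}(mG)-N(a)|\le\|a\|
$$

*with probability $1-O(d^{-100})$ over the quantizer.*

#### 6.1.1 Proof of Lemma 6.2

With the required probability, all singular values of every $X_l$ equal $(1+O(d^{-c}))\sqrt d$. This proves the first claim. It also lets us write

$$
mG=z(a,u):=\sum_la_lR(X_l^Tu_l),\qquad\|u_l\|=1+O(d^{-c}),
$$

where $u_l=r_l/a_l$, or any unit vector if $r_l=0$. By homogeneity we may assume $\|a\|=1$.

First fix deterministic $a,u$ of this form and $\lambda\ge0$. Over the randomness of both $X$ and $R$, the variables $F_j=(|z(a,u)_j|-\lambda)_+$ are i.i.d. They have sub-Gaussian tails with parameter $O(\sqrt{\log d})$.

The $K$ inputs to $R$ in coordinate $j$ are independent Gaussians with variances $\|u_l\|^2$. On $[-\log d,\log d]^K$, their density is $1+O(Kd^{-c}\log^2d)$ times the standard one. The complement of this cube has superpolynomially small probability under both laws. Thus

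$$
\mathbb EF_j=(1+O(d^{-c/2}))\,\mathbb E(|Y_a|-\lambda)_++O(d^{-2}).
$$

Let $\kappa=\pm\log^{-3}d$. Using $e^x\le1+x+x^2$ on the event $F_j\le\log^2d$, and the tail bound elsewhere, we get

$$
\mathbb Ee^{\kappa F_j}\le1+\Big(\kappa+\frac{|\kappa|}{\log d}\Big)\mathbb EF_j+d^{-2}.
$$

Since $m\log^5d=o(J)$, Chernoff's bound gives

$$
\frac1J\sum_{j\notin S}F_j=\Big(1+O\Big(\frac1{\log d}\Big)\Big)\frac{d-k}J\,\mathbb E(|Y_a|-\lambda)_++o(1)\tag{6.4}
$$

except with probability $2\exp(-m\log^2d)$.

Take $d^{-200}$-nets for $(a,u)$ and for $\lambda\in[0,\log d]$. Their product has $\exp(O(m\log d))$ points, so (6.4) holds at all of them except with probability $e^{-m}$. By Markov's inequality, the conditional failure probability given $X$ is at most $e^{-m/2}$, except on a set of matrices of probability $e^{-m/2}$.

Now minimize over $\lambda$. Both objectives are $d$-Lipschitz in $\lambda$, and Lemma 6.1(1) makes values above $\log d$ irrelevant. We obtain $\operatorname{top}(z(a,u))=N(a)+o(1)$ at every net point.

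Finally, let $(a',u')$ be the net point nearest to an arbitrary $(a,u)$. By (6.3),

$$
\mathbb E\big[\|z(a,u)-z(a',u')\|_1\mid X\big]\le d^{-198}.
$$

The function $\operatorname{top}$ is 1-Lipschitz for the $\ell_1$ norm, and $N$ is Lipschitz by Lemma 6.1(1). Markov's inequality completes the proof. ∎

### 6.2 Convergence analysis (Proof of Theorem 3.1)

Set $J=d^{\delta/3}kT_-$ and fix $w\in\mathcal E$ with $w\ne w^*$. Let $h'$ be the next error. We divide $h,h',r,a,G$ by $\|h\|$, so that $\|h\|=1$. Expectations are over the batch and the quantizer.

We use Lemma 6.2, the bound (6.2) for $X$ with $\rho=\sqrt{2J}$ and $t=\sqrt m$, and the bound $\|\zeta\|_\infty\le\Delta\|a\|\log d$. Each batch is marginally Gaussian. By Markov's inequality, with probability $1-o(1)$ over the data, these bounds fail with conditional probability $O(d^{-50})$, uniformly in $w$. With the same probability, $\mathbb E\|G\|^4+\mathbb E\|a\|^4\le d^6$. By Cauchy–Schwarz, the failures contribute $O(d^{-10})$ to the moments below, and we absorb them in the error terms.

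The following lemma is proved in Section 6.2.1.

**Lemma 6.3.** *With probability $1-o(1)$ over the data, the following hold for all such $w$:*

1. *$\langle h,\mathbb EG\rangle\ge\frac12-o(1)$;*
2. *$\mathbb E\|a-\sqrt{q/2}\,\mathbf 1\|^2=o(m)$;*
3. *there is a set $H$ of size at most $J/2$ such that $\max_{j\notin H}\mathbb E|G_j|=o(k^{-1/2})$.*

Let $\lambda=\operatorname{top}(G)$. For $j\notin S\cup H$, let $\tilde G_j$ be $G_j$ clipped to $[-\lambda,\lambda]$, and set the other entries of $\tilde G$ to zero. The vector $\nu=\lambda\sqrt k\,v+\tilde G$ has nonnegative inner product with every element of $\mathcal C$. The optimality condition for the projection, tested at $w^*$, therefore gives

$$
\|h'\|^2\le\langle h-\eta G,h'\rangle\le\langle h-\eta G+\eta\nu,h'\rangle.
$$

Hence $\|h'\|\le\|h-\eta G+\eta\nu\|$. Since $\|h_{S^c}\|_1\le\sqrt k$, Lemma 6.3(3) gives $\mathbb E\langle h,\tilde G\rangle=o(1)$. Using Lemma 6.3(1) as well,

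$$
\mathbb E\|h'\|^2\le1-\eta\big(1-2\sqrt k\,\mathbb E\lambda-o(1)\big)+\eta^2\,\mathbb E\|G-\nu\|^2.\tag{6.5}
$$

We first bound $\mathbb E\lambda$. Testing the definition of $N(\mathbf 1/\sqrt K)$ at $y_-$ gives

$$
N(\mathbf 1/\sqrt K)\le y_-+\frac dJ\big(p_-\log^2d+d^{-2}\big)=y_-+o(1).
$$

By Lemma 6.2, the triangle inequality for $N$, Lemma 6.1(1) and Lemma 6.3(2),

$$
\mathbb E\lambda\le\frac{\sqrt{q/2}\,N(\mathbf 1)+o(\sqrt{m\log d})}m\le\frac{\sqrt{1-\delta}+o(1)}{2\sqrt k}.
$$

The same lemmas give $\mathbb E\|a\|^2=O(m)$ and $k\,\mathbb E\lambda^2=O(1)$.

Next, $G-\tilde G$ is supported on a set $A$ of size at most $2J$, and its entries are bounded in magnitude by those of $G$. Therefore

$$
m\|G-\tilde G\|\le\|(X^Tr)_A\|+\sqrt{2J}\,\|\zeta\|_\infty\le C\sqrt J\,\|a\|\log^{3/2}d.
$$

It follows that $\mathbb E\|G-\nu\|^2\le C(J/k)\log^2d$. Since $\eta J/k=d^{-\delta/6}$, inequality (6.5) gives

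$$
\mathbb E\|h'\|^2\le1-\delta\eta/3\le1-d^{-\delta}/T_-.
$$

Iterating this bound on the events $\{\tau>t\}$ proves the first claim of the theorem. The bound also makes $\|w_{t\wedge\tau}-w^*\|^2$ a nonnegative supermartingale. The maximal inequality proves the second claim. ∎

#### 6.2.1 Proof of Lemma 6.3

Choose an integer $L\to\infty$ with $L^4=o(\min(\log d,1/\varepsilon,n/m))$. Let

$$
\mathcal U=\{u:\|u\|=1,\ \|u\|_1\le\sqrt{Lk}\}.
$$

This set contains $h$ and all $Lk$-sparse unit vectors. Write $\mathsf E_l$ for the average over the share of worker $l$, and $\mathsf E=\frac1K\sum_l\mathsf E_l$. When $n=\infty$, both denote Gaussian expectation.

Put $\psi(t)=\min(|t|,(2L-|t|)_+)$ and

$$
f_u^\pm(x)=\mathbf 1\{\pm\langle x,\bar w\rangle>2L\varepsilon\}\,\psi(\langle x,u\rangle)^2.
$$

These functions take values in $[0,L^2]$ and have Gaussian mean $\frac12-o(1)$. With probability $1-o(1)$, uniformly over $u\in\mathcal U$,

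$$
\mathsf E\langle x,u\rangle^2\le1+o(1),\qquad \frac1K\sum_l\big|\mathsf E_lf_u^\pm-\tfrac12\big|=o(1).\tag{6.6}
$$

The first bound follows from (6.2). For the second, fix a sign for each worker and consider the signed, centered empirical average. Since $\psi^2$ is $2L$-Lipschitz, symmetrization and contraction bound its expected supremum over $\mathcal U$ by $CL\sqrt{Lk\log d/n}=o(1)$. By McDiarmid's inequality, the supremum exceeds its mean by $L^2\sqrt{m/n}=o(1)$ with probability at most $e^{-2m}$. A union bound over the $2^K$ sign patterns proves (6.6).

If $f_h^+(x)>0$, then $r(x)=\langle x,h\rangle$. If $f_h^-(x)>0$, then $r(x)=0$. Thus

$$
f_h^+\le r^2\le\langle x,h\rangle^2-f_h^-,\qquad\text{and hence}\qquad\mathsf E(r^2-f_h^+)=o(1).
$$

Claim (1) now follows from (6.1) and (6.6). Moreover,

$$
\sum_l\mathbb E\big|\|r_l\|^2-\tfrac q2\big|\le m\,\mathsf E(r^2-f_h^+)+KL^2\sqrt q+q\sum_l\big|\mathsf E_lf_h^+-\tfrac12\big|=o(m).
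$$

Claim (2) follows from $(\sqrt x-\sqrt y)^2\le|x-y|$ and Lemma 6.2.

For claim (3), we first show that $\max_j\mathsf E[r^2x_j^2]=o(\log d)$. If $n=\infty$, this quantity is at most $3$. Otherwise, with probability $1-o(1)$, all squared feature entries are $O(\log d)$ and $\max_j\mathsf Ex_j^2\le2$. The quantity is then at most $2L^2+O(\log d)\,\mathsf E(r^2-f_h^+)$. Consequently, uniformly in $j$,

$$
\frac1{m^2}\sum_l\operatorname{Var}\big((X_l^Tr_l)_j\big)\le\frac{\mathsf E[r^2x_j^2]}m=o(1/k).\tag{6.7}
$$

Let $\mu_l=\mathbb E[X_l^Tr_l]/m$ and $\mu_0=\sum_l\mu_l$. By Cauchy–Schwarz and (6.6), each of these $K+1$ vectors has norm at most $2$ on any $Lk$ coordinates. Let $H$ be the union of their $Lk$ largest coordinates in magnitude. Then $|H|\le(K+1)Lk\le J/2$, and all their entries outside $H$ have magnitude at most $2/\sqrt{Lk}$.

By (IV) and passage to subsequences, there are two cases to consider.

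- If $\Delta^2=o(\log d)$, quantization adds at most $\Delta^2\mathbb E\|a\|^2/m^2=o(1/k)$ to the variance of $G_j$.
- Otherwise $K$ is bounded and $R$ is rounding. Then $\mathbb E|R(t)|=|t|$, so $\mathbb E|G_j|\le\frac1m\sum_l\mathbb E|(X_l^Tr_l)_j|$.

In both cases, (6.7) and the bounds on the means give claim (3). ∎

### 6.3 Lower bound for QSGD (Proof of Theorem 3.2)

For a constant $\beta>0$, define $\Phi(h)=\|h\|+\beta\langle v,h\rangle$. On $\mathcal C$ we have $\|h\|\le\Phi(h)\le(1+\beta)\|h\|$. Both of our lower bounds use the following deterministic inequality.

**Lemma 6.4.** *Let $w\in\mathcal K\setminus\{w^*\}$, $G\in\mathbb R^d$, $\eta\ge0$ and $h'=\mathcal P_{\mathcal K}(w-\eta G)-w^*$. If $\|h'\|<w_{\min}$, then*

$$
\Big(1+\frac kJ\Big)\Phi(h')\ge\Big(1-\frac kJ\Big)\Phi(h)+\eta\Gamma,\qquad \Gamma:=\beta\sqrt k\operatorname{top}(G)-\langle\hat h+\beta v,G\rangle.
$$

*Proof.* Let $u\in\mathcal C$. For small $t>0$, the vector $h'+tu$ lies in $\mathcal K-w^*$. Optimality of the projection gives

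$$
\langle u,h'\rangle\ge\langle u,h-\eta G\rangle.\tag{6.8}
$$

Choose $p$ supported off $S$ with $\|p\|_1\le\sqrt k$, $\|p\|_\infty\le\sqrt k/J$ and $-\langle p,G\rangle=\sqrt k\operatorname{top}(G)$. Then $v+p\in\mathcal C$, and

$$
|\langle p,x\rangle|\le\frac kJ\langle v,x\rangle\qquad\text{for all }x\in\mathcal C.
$$

Take $u=\hat h+\beta(v+p)$ in (6.8), and apply the last bound to $x=h$ and $x=h'$. ∎

We may assume $T_+>d^\delta$, since otherwise the theorem is trivial. Set $J=d^{-\delta/2}(d-k)p_+$. Then $kd^{\delta/3}\le J\le d^{1-\delta/2}$ and $2k/J\le d^\delta/T_+$. We will choose $\beta$ so that $\Gamma\ge0$ in every iteration.

With probability $1-O(d^{-100})$, a batch satisfies Lemma 6.2 and the following bounds, by (6.2) and standard scalar concentration:

- $\|Xu\|\le C\sqrt m$ for all unit $u\in\mathcal C$;
- $\sum_i\langle x_i,v\rangle^4\le4m$;
- only $o(m)$ of its samples have $|\langle x_i,\bar w\rangle|\le\sqrt\varepsilon$;
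- for each worker, the sum of $\langle x_i,v\rangle^2$ over its positively labelled samples is at most $(\frac12+o(1))q$.

The last bound uses $\mathbb E[\mathbf 1\{\langle x,w^*\rangle>0\}\langle x,v\rangle^2]=\frac12$, which holds by symmetry. None of these events depends on the iterate.

Consider such a batch and any $w\in\mathcal E\setminus\{w^*\}$. A sample with label zero and nonzero residual satisfies $|\langle x_i,\bar w\rangle|\le\varepsilon|\langle x_i,\hat h\rangle|$. So either $|\langle x_i,\bar w\rangle|\le\sqrt\varepsilon$ or $|\langle x_i,\hat h\rangle|\ge\varepsilon^{-1/2}$. There are $o(m)$ such samples. By Cauchy–Schwarz, they contribute $o(m)$ to $\sum_i\langle x_i,v\rangle^2$. Therefore

$$
|\langle v,X^Tr\rangle|\le\sqrt{q/2}\sum_la_l+o(\sqrt m)\|a\|,\qquad|\langle\hat h,X^Tr\rangle|\le C\sqrt m\,\|a\|.\tag{6.9}
$$

Lemma 6.1(3) gives $N(\mathbf 1)\ge\sqrt K\,y_+$. Parts (2) and (4) then give

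$$
\sqrt k\,N(a)\ge\sqrt{1+\delta}\,\sqrt{q/2}\sum_la_l,\qquad\sqrt k\,N(a)\ge c\sqrt m\,\|a\|.\tag{6.10}
$$

Given the batch and the iterate, with probability $1-O(d^{-100})$ we have both $\operatorname{top}(mG)\ge N(a)-\|a\|$ and

$$
|\langle\hat h+\beta v,\zeta\rangle|\le(1+\beta)\Delta\|a\|\log d=o(\sqrt m)\|a\|.
$$

Combine these with (6.9), (6.10) and $1-(1+\delta)^{-1/2}\ge\delta/4$. We obtain

$$
m\Gamma\ge\big(c\beta\delta/4-C-o(1)\big)\sqrt m\,\|a\|\ge0
$$

for a large enough constant $\beta$.

A union bound makes this hold in every iteration $t<\min(\tau,d^{10})$. The quantity $\Gamma$ does not involve the current learning rate. Thus, for every choice of $\eta_t$, Lemma 6.4 gives

$$
\Phi(h_{t+1})\ge\min\big\{w_{\min},\,(1-2k/J)\Phi(h_t)\big\}.
$$

Induction proves the theorem, with constant $1/(1+\beta)$. ∎

### 6.4 Computing the exponents (Proof of Corollary 3.3)

Assumption (IV) holds in all four cases. Write $Z=K^{-1/2}\sum_lY_l$, and note that $y_\pm^2=(2\theta(1\pm\delta)+o(1))\log D$.

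In case (a), $Z$ differs from a standard Gaussian by at most $\Delta\sqrt K=o(\sqrt{\log D})$. Hence $p_\pm=D^{-\theta(1\pm\delta)+o(1)}$.

In cases (b) and (c), the function $\log\mathbb E\exp(\lambda\sqrt{\log D}\,Z)/\log D$ converges to $V\lambda^2/2$ and to $\kappa\log\mathbb Ee^{\lambda Y/\sqrt\kappa}$, respectively. Both limits are finite and smooth. Their Legendre transforms are finite and continuous, since $Y$ is unbounded in both directions. The Gärtner–Ellis theorem gives the stated exponents.

In case (d), let $j=\lfloor\sqrt\theta/\sigma\rfloor$. For small $\delta$ and large $d$, the event $|Y|>y_\pm$ is the event $|Y|\ge(j+1)\Delta$. Thus

$$
\Delta^{-1}\,\mathbb P(|g|>j\Delta+1)\le p_\pm\le\mathbb P(|g|>j\Delta).
$$

Both sides equal $D^{-\sigma^2j^2+o(1)}$. ∎

### 6.5 Arbitrary compressors (Proof of Theorem 3.4)

**Part (a).** We may assume $\alpha>\delta$. Put $\varrho=1-4^{-b}$ and

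$$
J=2kD^{\alpha-\delta}=2dD^{-\theta\varrho-\delta}.
$$

The main step is the following lemma, proved in Section 6.5.1.

**Lemma 6.5.** *There is a constant $\xi>0$ such that, for large $d$, every $b$-bit compressor and every $w\in\mathcal E$ satisfy*

$$
\sqrt k\,\mathbb E\operatorname{top}(G)\ge\frac{1+\xi}2\|h\|.
$$

Outside an event of probability $O(\varepsilon)$, we have $r(x)=\mathbf 1\{\langle x,w^*\rangle>0\}\langle x,h\rangle$. Hence $\|\mathbb EG-h/2\|=o(\|h\|)$. With $\beta=2/\xi$, Lemma 6.5 gives $\mathbb E\Gamma\ge0$.

Let $C_d$ denote constants that may depend on $d$, $w^*$ and $\bar\eta$, but not on $w$. Suppose that $\|h\|\le\min(\varepsilon\|w^*\|,w_{\min}/2)$. Lemma 6.4 applies unless $\eta\|G\|\ge w_{\min}/2$. On that event, the right side of its inequality is at most $C_d\|G\|^2$. Since $\mathbb E\|G\|^2\le C_d\|h\|^2$, we conclude that

$$
\mathbb E\Phi(h')\ge(1-2k/J)\,\Phi(h)-C_d\|h\|^2.
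$$

After increasing $C_d$, this holds for all $w\in\mathcal K$. Nonexpansiveness of the projection also gives $\mathbb E\|h_t\|^2\le C_d^t\|h_0\|^2$. For fixed $d$ and $t$, it follows that

$$
\mathbb E\Phi(h_t)\ge(1-2k/J)^t\,\Phi(h_0)-O(\|h_0\|^2).
$$

Divide by $\|h_0\|$ and let $h_0\to0$. Since $2k/J=D^{-\alpha+\delta}$, this proves (a).

**Part (b).** We use the strong functional representation lemma of Li and El Gamal [18]. It states that if $(\gamma,Z)$ has mutual information $B<\infty$ bits, then there is a variable $W$, independent of $\gamma$, such that $Z$ can be realized as a function of $(\gamma,W)$ and

$$
H(Z\mid W)\le B+\log_2(B+1)+4.
$$

Fix $\omega>1/(4^b-1)$. Apply this result to $\gamma$ uniform on the sphere of radius $\sqrt d$ and $Z=\gamma+\sqrt\omega\,g'$, where $g'\sim\mathcal N(0,I_d)$. Here $B\le\frac d2\log_2(1+1/\omega)$. With $W$ shared, a prefix-free message of expected length at most $bd$ therefore determines $Z$ for large $d$.

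For an arbitrary input, apply a shared uniformly random rotation before encoding and undo it after decoding. The result is a $b$-bit compressor with the law of the Gaussian channel of Section 6.1. The proof of Theorem 3.1 applies to it, with $Y\sim\mathcal N(0,1+\omega)$. The exponent is $(1-\theta/(1+\omega))_+$, which tends to $\alpha$ as $\omega\downarrow1/(4^b-1)$. Taking $\omega$ close to this limit, and the parameter $\delta$ of Theorem 3.1 small, proves (b). ∎

#### 6.5.1 Proof of Lemma 6.5

Unbiasedness lets us tilt the messages so that one chosen coordinate of their sum becomes large. The bit budget makes this tilt undetectable when the coordinate is chosen at random. Large coordinates must therefore be present without the tilt.

Normalize $\|h\|=1$. Choose $\xi\in(0,1/2)$ such that

$$
(1+3\xi)^2(1+\xi)\,\theta\varrho<\theta\varrho+\delta/3.\tag{6.11}
$$

*Step 1: the inputs are nearly Gaussian.* Consider one worker. Let $u=r_l/\|r_l\|$, or a fixed unit vector if $r_l=0$. Its compressor has input and output

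$$
\gamma=\sqrt d\,\frac{X_l^Tu}{\|X_l^Tu\|},\qquad Z=R(\gamma).
$$

Let $P$ project onto $\operatorname{span}(h,w^*)$. The vector $u$ is a function of $X_lP$. Thus $(I-P)X_l^Tu$ is a standard Gaussian on the orthogonal complement. Add an independent standard Gaussian in the range of $P$ to obtain $g\sim\mathcal N(0,I_d)$. Then $\mathbb E\|X_l^Tu-g\|^2=O(q)$. Since $\mathbb E(\|g\|-\sqrt d)^2=O(1)$, we get

$$
\mathbb E\|\gamma-g\|^2=O(q),\qquad\mathbb E[Z\mid g,\gamma]=\gamma.\tag{6.12}
$$

*Step 2: choosing coordinates.* The mutual information between $g$ and $Z$ is at most $bd$ bits. The Gaussian rate–distortion bound gives $\mathbb E\|g-\mathbb E[g\mid Z]\|^2\ge4^{-b}d$. Equivalently,

$$
\mathbb E\|\mathbb E[g\mid Z]\|^2\le\varrho d.
$$

Choose $L\to\infty$ with $L^2\log d=o(K)$. Let $\tilde g_j$ be $g_j$ clipped to $[-L,L]$, and put $\phi_j(Z)=\mathbb E[\tilde g_j\mid Z]$. These variables are centered and bounded by $L$. Their covariance matrix $\Sigma$ satisfies

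$$
0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\le(\varrho+o(1))d.
$$

By Markov's inequality, at least $\xi d/2$ indices have $\Sigma_{jj}\le(1+\xi)\varrho$. At most $\xi d/4$ indices have $\mathbb EZ_j^2>4(1+\omega)/\xi$. By (6.12), only $O(m)=o(d)$ indices have $\mathbb E(\gamma_j-g_j)^2>1/K$. Also,

$$
\mathbb EZ_j=\mathbb E(\gamma_j-g_j),\qquad \mathbb E[\phi_jZ_j]=\mathbb E[\tilde g_jZ_j]=\mathbb E[\tilde g_j\gamma_j].
$$

Hence there is a set $\mathcal G\subseteq S^c$ of size at least $\xi d/5$ on which

$$
\Sigma_{jj}\le(1+\xi)\varrho,\qquad\mathbb EZ_j^2\le C,\qquad|\mathbb EZ_j|\le K^{-1/2},\qquad\mathbb E[\phi_jZ_j]=1+o(1).\tag{6.13}
$$

*Step 3: tilting one coordinate.* Let $Z^1,\dots,Z^K$ be the i.i.d. outputs of the workers. Put $y_0=\sqrt{m/(2k)}$, $y=(1+3\xi)y_0$ and

$$
\Lambda_j=\prod_{l=1}^K\Big(1+\frac y{\sqrt K}\,\phi_j(Z^l)\Big).
$$

Since $yL/\sqrt K\to0$, this is a probability density. Call the tilted law $\mathbb P_j$. The outputs remain independent under it.

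Let $j\in\mathcal G$. By (6.13), under $\mathbb P_j$ the sum $K^{-1/2}\sum_lZ_j^l$ has mean $(1+o(1))y$ and variance $O(1)$. By Taylor expansion, $\log\Lambda_j$ has mean $(\frac12+o(1))y^2\Sigma_{jj}$ and variance $O(\log d)$.

Set $M=D^{\theta\varrho+\delta/2}$ and define the event

$$
A_j=\Big\{\frac1{\sqrt K}\sum_lZ_j^l\ge(1+2\xi)y_0,\quad\sum_l|Z_j^l|\le K\log d,\quad\Lambda_j\le M\Big\}.
$$

By (6.11) and the inequalities of Chebyshev and Markov, $\mathbb P_j(A_j)=1-o(1)$ uniformly over $j\in\mathcal G$.

*Step 4: removing the tilt.* Under the original law, let

$$
\bar\Lambda=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\Lambda_j\mathbf 1_{A_j}.
$$

Step 3 gives $\mathbb E\bar\Lambda=1-o(1)$. For all $i,j\in\mathcal G$,

$$
\mathbb E[\Lambda_i\Lambda_j\mathbf 1_{A_i\cap A_j}]\le\min\Big\{M,\ \Big(1+\frac{y^2\Sigma_{ij}}K\Big)^K\Big\}\le\min\big\{M,\ e^{y^2|\Sigma_{ij}|}\big\}.
$$

Every row of $\Sigma$ has Euclidean norm at most $1$. So at most $\log^4d$ of its entries exceed $\log^{-2}d$ in magnitude. Since $M\le D\le d^{1-c_0}$,

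$$
\mathbb E\bar\Lambda^2\le1+o(1)+\frac{M\log^4d}{|\mathcal G|}=1+o(1).
$$

Thus $\bar\Lambda\to1$ in probability. Each summand is at most $M$. With probability $1-o(1)$, at least $|\mathcal G|/(2M)\ge J$ of the events $A_j$ therefore occur.

It remains to restore the norms in $mG=\sum_la_lZ^l$. Let $\bar a^2=q\,\mathbb Er(x)^2=(\frac12+o(1))q$. We have $\mathbb Er(x)^4\le3$, $q\ge d^{c}$ and $K=d^{o(1)}$. Chebyshev's inequality and the singular value bound in Section 6.1.1 give $a_l=(1+O(d^{-c}))\bar a$ for all $l$, with probability $1-o(1)$. On this event and $A_j$,

$$
G_j\ge\frac{\bar a}m\Big((1+2\xi)y_0\sqrt K-O(d^{-c})K\log d\Big)=\frac{1+2\xi-o(1)}{2\sqrt k}.
$$

So $\operatorname{top}(G)\ge(1+2\xi-o(1))/(2\sqrt k)$ with probability $1-o(1)$. Since $\operatorname{top}(G)$ is nonnegative, the lemma follows. ∎
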